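# The Complexity of k-Means Clustering on Minor-Closed Classes of Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

When most entries of a real-valued matrix are missing, the arrangement of the known entries can make $k$-means clustering exactly solvable for any number of clusters. Ganian et al. (2022) found two incomparable conditions of this kind. We ask which arrangements have this effect, and answer the question for every minor-closed class of incidence graphs: the problem is polynomial-time solvable if the class excludes three explicit obstructions, and NP-hard otherwise. In particular, it is NP-hard on cactus graphs. We derive this from a finer classification that distinguishes rows from columns, in which six obstructions separate quasi-polynomial time from NP-hardness. Excluding a seventh gives polynomial time on classes that go beyond both known conditions.

## 1. Introduction

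In $k$-means clustering, the rows of a matrix are divided into $k$ clusters so that the sum of squared distances from the rows to their cluster centers is as small as possible. If only some entries are known, the sum is taken over these entries, and their positions form the *mask*. The resulting problem is called MEANS CLUSTERING WITH MISSING ENTRIES (MCME). We consider its real-valued version, with $k$ part of the input.

For complete data, the limits of tractability are reached quickly. One column can be handled by dynamic programming (Bellman, 1973), while two columns make the problem NP-hard (Mahajan et al., 2012). The algorithm of Inaba et al. (1994) is polynomial when both $k$ and the number of columns are fixed, and Bai et al. (2026) recently proved W[1]-hardness for this parameterization.

Missing entries create many cases between one column and two. Ganian et al. (2022) studied them through the *incidence graph* of the mask, which joins a row to a column whenever their entry is known. They proved that bounded-domain MCME is fixed-parameter tractable in the treewidth of this graph, and Soheil et al. (2025) later took a similar approach to binary $k$-center. For real-valued MCME, Ganian et al. gave two incomparable fixed-parameter algorithms. One uses the treewidth of the primal graph, and the other uses the local feedback edge number of the incidence graph. Under either parameter, only boundedly many edges at each column lie on cycles. Our aim is to find out how far tractability extends once this restriction is dropped.

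**Contribution.** We begin with classes of incidence graphs that are closed under taking minors. The graph $K_{t,2}$, which represents points in the plane, is an expected obstruction. There are exactly two more. One is a column whose rows are strung along a path. The other is a column whose rows come in pairs, with each pair sharing a further column of large degree.

**Result 1:** On a minor-closed class of incidence graphs, real-valued MCME is polynomial-time solvable if the class excludes a member of each of three explicit families, and is NP-hard otherwise.

The third family consists of cactus graphs. Thus the known algorithm for forests cannot be extended even to graphs whose cycles are edge-disjoint, unless P = NP.

Ordinary minors do not distinguish rows from columns, although the problem does. For example, two complete rows are trivial and two complete columns are hard. Because of this, Result 1 does not account for primal treewidth. We therefore consider *row minors*, in which rows may be merged but columns may not. Every minor-closed class is closed under row minors, and so is the class of masks of primal treewidth at most any given bound.

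**Result 2:** On a class of masks closed under row minors, real-valued MCME is solvable in quasi-polynomial time if the class excludes a member of each of six explicit families, and is NP-hard otherwise. Excluding a member of a seventh family as well gives polynomial time.

The polynomial case includes all classes of bounded primal treewidth or bounded local feedback edge number. It also includes classes where both are unbounded, such as masks with one fully known column whose removal leaves components of bounded size. We do not determine whether quasi-polynomial time is necessary for the seventh family.

The exponents in our running times depend on the class, unlike those of Ganian et al. This is unavoidable unless FPT = W[1].

**Result 3:** On masks that exclude the $t$-th member of all seven families, real-valued MCME is W[1]-hard when parameterized by $k+t$.

The main algorithmic difficulty is that, once a column lies on many cycles, its optimal clusters need not be intervals. We show that, without the obstructions, the rest of the mask can push a row only past a bounded number of centers or pull it into one of a bounded number of distinguished clusters. This permits a sweep through the centers from left to right.

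## 2. Preliminaries

We write $[i]=\{1,\dots,i\}$. For a vertex set $K$, we denote by $N(K)$ the set of its neighbors outside $K$.

**Notation and Problem Formulation.** We identify a mask with its incidence graph $G$, whose vertices are *rows* and *columns*. For a column $c$ and a set $U$ of rows, let
$$\Delta_c(U)=\min_{z\in\mathbb R}\sum_{v\in U\cap N(c)}(A[v,c]-z)^2 .$$
The minimum is attained at the mean, and it is zero if $|U\cap N(c)|\le1$. For disjoint sets $U,U'$ we have
$$\Delta_c(U\cup U')\ge\Delta_c(U)+\Delta_c(U'). \tag{1}$$
A clustering is a map $\varphi$ that gives each row a *color* in $[k]$. The *cost* of the column $c$ is $\sum_j\Delta_c(\varphi^{-1}(j))$.

> REAL-VALUED MCME
>
> **Input:** A mask $G$, a rational number $A[v,c]$ for each edge $vc$, an integer $k$ and a rational $\ell$.
>
> **Task:** Decide whether some clustering has total cost at most $\ell$.

We let $n$ denote the bit size of the instance and assume $2\le k\le n$.

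**Treewidth.** Graphs that exclude a fixed planar minor have bounded treewidth (Robertson & Seymour, 1986). A graph of treewidth at most $\omega$ is $(\omega+1)$-colorable and has the following standard properties (Robertson & Seymour, 1986; Cygan et al., 2015).

- (T1) If a family of connected subgraphs has no $t$ disjoint members, then some set of at most $t(\omega+1)$ vertices meets all its members.
- (T2) For each vertex set $S$, one can delete at most $\omega+1$ vertices so that each remaining component contains at most $|S|/2$ vertices of $S$.

We also need the finite star–comb lemma (cf. Diestel, 2017). For every $r$ there is an $s$ such that, for any set $U$ of at least $s$ vertices in a connected graph, the graph contains one of the following:

- a subdivided star with $r$ leaves, all in $U$;
- a *comb*, that is, a path together with $r$ disjoint, possibly trivial, paths from it to $U$, called *teeth*.

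To see this, take a minimal tree containing $U$ and suppress its degree-two vertices outside $U$. The result has a vertex of large degree or a long path.

**Row Minors.** To *contract* a column is to delete it and merge its neighbors into one row. A *row minor* of $G$ is obtained by deleting vertices and edges and contracting columns. With these operations, any connected vertex set that contains a row can be merged into a single row, which inherits the outside neighbors of the rows in the set.

**Obstructions.** Fix $t\ge3$, and let $H$ be a graph whose edges are labeled *thin* or *thick*. The *mask of $H$* has a row for each vertex of $H$ and a column for each edge, adjacent to the two ends of that edge. The column of a thick edge is also adjacent to $t$ new rows of degree one. The *cone over $H$* has one further column, the *hub*, which is adjacent to all vertices of $H$. We define seven masks of *order* $t$.

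| Mask | Definition |
|---|---|
| $\mathsf{Grid}_t$ | the mask of the $t\times t$ grid with thin edges |
| $\mathsf{Plane}_t$ | $t$ rows and two columns, with all entries known |
| $\mathsf{Path}_t$ | the cone over a thin path on $t$ vertices |
| $\mathsf{Stars}_t$ | the cone over $t$ disjoint thin stars with $t$ leaves each |
| $\mathsf{Matching}_t$ | the cone over $t$ disjoint thick edges |
| $\mathsf{Triangles}_t$ | the cone over $t$ triangles that share only a vertex $x$, where exactly the edges at $x$ are thick |
| $\mathsf{Spokes}_t$ | the cone over a star with $t$ thick edges |

The first six are the *hard obstructions*. In each family, the mask of order $t$ is a row minor of the mask of order $t+1$. We say that $G$ *excludes* a mask if that mask is not a row minor of $G$.

Masks of bounded primal treewidth or bounded local feedback edge number exclude all seven masks of some order. Indeed, they have bounded incidence treewidth, and at each column only boundedly many edges lie on cycles. (For the local feedback edge number, each such edge lies on one of the boundedly many fundamental cycles through the column.) Both bounds pass to row minors, and each of the seven families violates one of them.

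## 3. The Structure of Masks Without Obstructions

In this section we describe a mask without hard obstructions as seen from one of its columns.

Fix a threshold $h$. A column is *heavy* if its degree exceeds $h$, and *light* otherwise. A mask is *reduced* if all its cut vertices are heavy columns.

Let $c$ be a column and $X$ a set of rows. We call the neighbors of $c$ *terminals*. A *petal* of $(c,X)$ is a component $P$ of $G-c-X$ that contains a terminal, and $Y_P$ denotes its set of terminals.

Since $P$ is connected, $c$ lies in exactly one block of $G[P\cup\{c\}]$. Let $B_P$ be this block with $c$ removed. Then $B_P$ is connected and contains $Y_P$. Every component of $P-B_P$ has exactly one neighbor in $B_P$, to which we say it is *attached*. Such a component is a *heavy branch* if it contains a heavy column. A terminal is *special* if a heavy branch is attached to it. Finally, $P$ is *good* if $B_P$ contains no heavy column and at most one special terminal.

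**Lemma 1.** *For every $t$ there are integers $h\le p$ with the following property. If $G$ excludes the six hard obstructions of order $t$, then $G$ has treewidth at most $p$, and every column $c$ has a set $X_c$ of at most $p$ rows such that:*

1. *every petal of $(c,X_c)$ has at most $p$ terminals;*
2. *if $G$ is reduced, then every such petal is good;*
3. *if $G$ is reduced and excludes $\mathsf{Spokes}_t$, then no such petal has a special terminal.*

*Proof.* If the treewidth is large, then $G$ has the $t\times t$ grid with every edge subdivided twice as an ordinary minor. Each subdivided edge gives a path with at least two inner vertices, one of which is a column. Keeping these columns and merging the sets between them into rows gives $\mathsf{Grid}_t$. Hence the treewidth is at most some $\omega=\omega(t)$.

Now fix $c$, and let $s$ be given by the star–comb lemma for $r=3t$.

**Bounding the number of terminals.** Consider a connected subgraph of $G-c$ with at least $s$ terminals. Suppose that it contains a comb with $3t$ teeth ending in terminals. Keep every third tooth. The path contains a column strictly between any two consecutive kept teeth. Keeping one such column each time and merging the parts between them gives $\mathsf{Path}_t$ with hub $c$, which is impossible.

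The subgraph therefore contains a subdivided star with $3t$ terminal leaves. Its center is a row, since otherwise we obtain $\mathsf{Plane}_t$. Merge one leg into the center. On each of $t$ other legs, keep the first column and merge the rest into a row. This gives a thin star with $t$ leaves whose rows are all adjacent to $c$.

As $\mathsf{Stars}_t$ is excluded, there are no $t$ disjoint subgraphs of this kind. By (T1), there is a set $S$ of at most $t(\omega+1)$ vertices of $G-c$ such that each component of $G-c-S$ has fewer than $s$ terminals. For each column $c'\in S$, fewer than $t$ components are adjacent to both $c$ and $c'$, because $\mathsf{Plane}_t$ is excluded.

Let $X$ consist of the terminals of all these components and the rows of $S$. Then $|X|\le m:=t^2s(\omega+1)$. Every petal of $(c,X)$ is a component of $G-c-S$, so it has fewer than $s$ terminals. If $G$ is not reduced, we set $X_c=X$.

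**Finding thick edges.** Put $h=m+t+2$. Suppose that a path has a heavy column of a petal as an inner vertex. After taking shortcuts, the column has only two neighbors on the path. It then has at least $t$ further neighbors outside $X$. Merging each of the two halves of the path into a row thus produces a thick edge.

If $B_P$ contains a heavy column, then this column lies on a cycle with $c$ in $G[P\cup\{c\}]$. We obtain a thick edge inside $P$ with both ends adjacent to $c$. Since $\mathsf{Matching}_t$ is excluded, this happens for fewer than $t$ petals.

**Special terminals.** Assume that $G$ is reduced, and let $D$ be a heavy branch attached to a terminal $u$. Note that $N(D)\subseteq X\cup\{u\}$. We claim that some path from $u$ to $X$ has its interior in $D$ and passes through a heavy column.

Let $Q$ be a shortest path in $G[D\cup\{u\}]$ from $u$ to the set of heavy columns, and let $c'$ be its last vertex. Suppose that one vertex other than $c'$ meets all paths from $c'$ to $N(D)$. This vertex separates $c'$ from $c$, so it is a cut vertex of $G$. It also lies on $Q$, so it is not a heavy column, a contradiction.

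By Menger's theorem, there are two paths from $c'$ to $N(D)$ that share only $c'$ and have their interiors in $D$. If neither ends in $u$, follow $Q$ from $u$ until it first meets one of them, and reroute that path along $Q$. The union of the two paths proves the claim. All vertices of the resulting thick edge come from $D\cup N(D)$.

Suppose that more than $tm^2$ petals have two special terminals. Then, for $t+1$ of these petals, the two paths from the claim end in the same rows $x_1,x_2\in X$, possibly with $x_1=x_2$. Merge one of these petals with $x_1$ and $x_2$ into a row $x$, which is adjacent to $c$. Each of the other $t$ petals $P$ supplies thick edges from its two special terminals to $x$. A path between these terminals in $B_P$ supplies a thin edge. This gives $\mathsf{Triangles}_t$, a contradiction. In the same way, more than $tm$ petals with a special terminal give $\mathsf{Spokes}_t$.

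Thus only boundedly many petals violate the conclusions of the lemma. We obtain $X_c$ by adding their terminals to $X$. The petals of $(c,X_c)$ are exactly the remaining ones, and it suffices to choose $p$ large enough. □

## 4. Solving Real-Valued MCME One Column at a Time

We now use Lemma 1 to obtain the algorithmic half of the classification.

**Theorem 2.** *Fix $t$. On masks that exclude the six hard obstructions of order $t$,* REAL-VALUED MCME *can be solved in time $n^{\mathcal O(\log k)}$. If $\mathsf{Spokes}_t$ is also excluded, it can be solved in polynomial time.*

Throughout this section, $h$ and $p$ come from Lemma 1, and all constants may depend on $t$. We first dispose of the cut vertices that are not heavy columns.

**Observation 3.** *Let $k\ge h$, and let $G$ be the union of two subgraphs that share exactly one vertex, which is a row or a light column. Then the optimal cost for $G$ is the sum of the optimal costs for the two subgraphs.*

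*Proof.* The sum is a lower bound by (1). Conversely, take optimal clusterings of both subgraphs and rename the colors in one of them. If the shared vertex is a row, make the clusterings agree on it. If it is a light column, make them use disjoint sets of colors on its at most $h$ neighbors. □

Repeated splitting yields edge-disjoint reduced subgraphs. We may therefore assume that $G$ is reduced whenever $k\ge h$. Sets $X_c$ as in Lemma 1 can be found in polynomial time by trying all sets of at most $p$ rows.

Next we determine how a good petal $P$ of $(c,X_c)$ acts on its terminals. Let $X\supseteq X_c$ be a set of rows disjoint from $P$. Fix $\psi:X\to[k]$ and put $J=\psi(X)$. For $\alpha:Y_P\to[k]$, let $g_P(\alpha)$ be the minimum total cost of the columns of $P$ over all clusterings that extend $\psi$ and $\alpha$. Let $\bar\alpha$ be obtained from $\alpha$ by replacing every color outside $J$ with a symbol $*$.

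**Lemma 4.** *If $k\ge|X|+p+p(p+1)^2$, then*
$$g_P(\alpha)=f_P(\bar\alpha)+\sum_{j\notin J}\rho_P(\alpha^{-1}(j)),$$
*where $\rho_P$ is monotone and vanishes on sets of size at most one, and $f_P$ does not increase when the value of a non-special terminal is changed to $*$.*

*Proof.* Let $P_0$ be $P$ without its heavy branches. All columns of $P_0$ are light. The *unit* of a vertex $w\in P_0$ consists of the rows in the heavy branches attached to $w$, together with $w$ itself if it is a row. The units partition the rows of $P$, and distinct terminals lie in distinct units.

Define the *relaxed cost* of a clustering as the cost of the columns of $P$ after every cluster with a color outside $J$ has been split along the units. Permuting the colors outside $J$ within one unit does not change it. Hence its minimum over the extensions of $\psi$ and $\alpha$ depends only on $\bar\alpha$, and we call this minimum $f_P(\bar\alpha)$.

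A non-special terminal forms a unit by itself. Giving it a color outside $J$ isolates it after the split, which by (1) cannot increase the relaxed cost. So $f_P$ has the required property. Let $\rho_P(U)$ be the sum of $\Delta_{c'}(U)$ over the columns $c'$ of $P_0$.

A column in a heavy branch has all its neighbors in $X$ and one unit, so its true and relaxed costs agree. A column of $P_0$ has no neighbor in the unit of a terminal except possibly that terminal. By (1), the true cost is therefore at least the relaxed cost plus $\sum_{j\notin J}\rho_P(\alpha^{-1}(j))$. Equality holds under the following condition: if two neighbors of a column of $P_0$ lie in different units and share a color outside $J$, then both are terminals.

It remains to meet this condition without changing $\alpha$ or the relaxed cost. Join two vertices of $P_0$ if they lie in the closed neighborhood of a common column of $P_0$. In a tree-decomposition of $P_0$, replace each column by its closed neighborhood. This gives a tree-decomposition of the new graph with bags of size at most $(p+1)^2$. Its vertices can thus be given $(p+1)^2$ labels so that adjacent vertices have different labels.

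Reserve for each label its own $p$ colors outside $J\cup\alpha(Y_P)$. Each unit has at most $p$ rows adjacent to columns of $P_0$. In each unit without a terminal, permute the colors outside $J$ so that these rows use only colors of $J$ and colors reserved for the label of the unit. The condition now holds. □

Both functions can be read off from $g_P$. For $f_P$, give distinct colors outside $J$ to the terminals marked $*$. For $\rho_P(U)$, use only colors outside $J$ and let $U$ be the only nontrivial cluster.

Our second tool deals with unknown real centers. By a *query* about $y\in\mathbb R^d$ we mean asking for the sign of a rational polynomial $\lambda_0+\sum_i(\lambda_iy_i+\lambda'_iy_i^2)$.

**Observation 5.** *Fix $d$. Suppose that a deterministic polynomial-time procedure accesses $y\in\mathbb R^d$ only through $r\ge1$ rounds of simultaneous queries. Then a list that contains its output for every $y$ can be computed in time $n^{\mathcal O(r)}$.*

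*Proof.* Treat the squares $y_i^2$ as new variables. The queries of one round define polynomially many hyperplanes in $\mathbb R^{2d}$. These have polynomially many sign patterns, which can be listed in polynomial time (Edelsbrunner et al., 1986). Branch over the patterns in every round, and abandon branches that exceed the time bound of the procedure. □

The list may contain additional outputs, which will do no harm. This argument is not new. For one round, it is essentially the method of Inaba et al. (1994), and round-by-round counting appears in Mulmuley (1999). We will also apply it to parametric shortest paths, for which quasi-polynomial bounds are due to Gusfield (1980) and, with several parameters, to Chillara et al. (2026).

A *piece* is a connected vertex set $K$ such that $N(K)$ consists of rows. Its *record* stores, for each coloring of $N(K)$, the minimum total cost of the columns in $K$. The next lemma is the central step of the algorithm.

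**Lemma 6.** *Let $c$ be a column, let $X\supseteq X_c$ be a set of $\mathcal O(1)$ rows, and let $K$ be the component of $G-X$ that contains $c$. Given the records of the components of $K-c-N(c)$, the record of $K$ can be computed in time $n^{\mathcal O(\log k)}$. The time is polynomial if no petal of $(c,X_c)$ has a special terminal.*

*Proof.* Every component of $K-c-N(c)$ lies in a petal of $(c,X_c)$. Keeping $K$ fixed, add to $X$ the terminals of all petals that meet $X$. We still have $|X|=\mathcal O(1)$. Since the names of colors are irrelevant, it suffices to find the minimum cost for each partition of $X$ into at most $k$ clusters. Fix such a partition.

The components inside petals that meet $X$ now contribute a known constant. From here on we consider only the other petals and write $a_v=A[v,c]$. We must minimize
$$\sum_{v\in X\cap N(c)}(a_v-z_{\psi(v)})^2+\sum_P\Big(g_P(\alpha|_{Y_P})+\sum_{v\in Y_P}(a_v-z_{\alpha(v)})^2\Big) \tag{2}$$
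over colorings $\psi$ of $X$ that induce the partition, colorings $\alpha$ of the remaining terminals, and centers $z\in\mathbb R^k$. The values of $g_P$ are sums of entries of the given records.

We try all $k^{\mathcal O(1)}$ choices of $\psi$. Once $\alpha$ is known, the best centers are the means. Hence it is enough to produce a list that contains an optimal $\alpha$.

If $k<|X|+p+p(p+1)^2$, then $z$ has constant dimension. One round of queries compares all colorings of each $Y_P$, and Observation 5 gives the list. Otherwise $k\ge h$, all petals are good, and Lemma 4 applies. We proceed in four steps.

**Restricting the colors.** Let $z_1\le\dots\le z_k$ be any sorted vector, and put $b=|X|+p$. The *position* of a terminal $v$ is $\pi(v)=|\{i:z_i<a_v\}|$. Its *list* $L(v)$ consists of the colors $i$ with $|i-\pi(v)|\le b$, together with $J$ if $v$ is special.

Some $\alpha$ that is optimal for $z$ respects all lists. Indeed, suppose that $v\in Y_P$ and $\alpha(v)\notin L(v)$. Then $L(v)$ contains $b$ colors whose centers lie weakly between $a_v$ and $z_{\alpha(v)}$. One of them is outside $J\cup\alpha(Y_P\setminus\{v\})$, and we give this color to $v$. The distance from $v$ to its center does not increase, and neither does the sum of the $\rho_P$-terms. If the argument of $f_P$ changes, then the old color was in $J$. In that case $v$ is not special, so $f_P$ does not increase either.

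**Splitting the objective.** Call two terminals of the same petal *linked* if their lists intersect or both meet $J$. The connected components of this relation are *groups*. Different groups of a petal have disjoint lists, and at most one of them can use colors of $J$.

By Lemma 4, for colorings that respect the lists, the summand of $P$ in (2) is the constant $f_P(*,\dots,*)$ plus one term for each group. That term depends only on the coloring of the group and on the centers in its lists. Let $\alpha_z$ give every group its lexicographically first optimal coloring from the lists. Then $\alpha_z$ is optimal for $z$.

Let $u$ and $v$ lie in the same group, where $u$ is its special terminal if it has one and is arbitrary otherwise. Then
$$\pi(v)\text{ is within distance }2bp\text{ of }J\cup\{\pi(u)\}. \tag{3}$$
To see this, follow a path of links from $v$ to $u$, and stop at $u$ or at the first terminal whose list meets $J$. Each step changes the position by at most $2b$, and there are fewer than $p$ steps. If we stop before $u$, the current terminal is not special, so its position is within $b$ of $J$.

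The *anchor* of a group is the position of its special terminal, or its smallest position if it has none. Put $\beta=2bp+2b+1$. Let $R$ be the set of colors within distance $\beta$ of $J$, and let $R_j$ be the set of colors within distance $\beta$ of $j$. These sets have constant size.

We claim that the groups with anchor $j$ can be found by comparing all values $a_v$ with the centers indexed by $R\cup R_j$. These comparisons reveal every position within $\beta-1$ of $J\cup\{j\}$, and show that all other positions are farther away. By (3), only a terminal $v$ with position within $2bp$ of $J\cup\{j\}$ can belong to such a group. A terminal of the same petal that is farther away than $\beta-1$ is linked to $v$ exactly if it is special and $L(v)$ meets $J$. So all links at $v$ are known, which proves the claim.

The lists of these groups lie in $R\cup R_j$. A second round of queries compares their colorings. In two rounds we thus learn $\alpha_z$ on the groups with anchor $j$. We also learn the sum $F_j$ of their terms, as an explicit polynomial in the centers indexed by $R\cup R_j$.

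**Finding candidate centers.** Among the minimizers of (2), choose one whose vector $z^*$ has as many zero coordinates as possible. Rename the colors so that $z^*$ is sorted, and consider the corresponding $\psi$. Each $z_i^*$ is either $0$ or the mean of the terminals that have color $i$ under $\psi$ and $\alpha_{z^*}$. This is because a center without terminals could be moved to $0$.

Let $i\notin R$, and suppose that $\alpha_z(v)=i$. Then $\pi(v)$ is within $b$ of $i$, and hence farther than $2bp$ from $J$. By (3), the anchor of the group of $v$ is within $\beta$ of $i$.

If there are no special terminals, a similar statement holds for every color $i$. In this case we may use the terminal of color $i$ as $u$ in (3), which shows that the anchor is within $\beta$ of $J\cup\{i\}$.

In both cases, two rounds of queries about the $\mathcal O(1)$ centers with indices within $2\beta$ of $J\cup\{i\}$ determine all terminals of color $i$. Apply Observation 5 for each such $i$, and collect the resulting means together with $0$. In polynomial time we obtain a set $\Lambda$ that contains $z_i^*$ for all $i\notin R$. If there are no special terminals, it contains all coordinates of $z^*$.

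**Sweeping through the centers.** Suppose that we have query access to $y=(z^*_i)_{i\in R}$. This fixes the first sum in (2). It remains to minimize $F_0+\dots+F_k$ over sorted vectors $z$ that extend $y$ by values from $\Lambda$.

Build a graph with layers $0,\dots,k$. A node of layer $j$ assigns values from $\Lambda$ to $R_j\setminus R$ so that, together with $y$, the values on $R\cup R_j$ are sorted. Its weight is $F_j$. Nodes of consecutive layers are joined by an arc if they agree on common indices. The graph has polynomial size, and its paths through all layers correspond exactly to the vectors under consideration. As $z^*$ is one of them, a shortest path yields an optimal $\alpha_z$.

Two rounds of queries about $y$ determine the nodes and their weights as polynomials. We then find shortest paths between all pairs of nodes that are at most $2,4,8,\dots$ layers apart. Each doubling takes one round, in which all choices of a middle node are compared. This uses $\mathcal O(\log k)$ rounds and numbers of polynomial bit size. Observation 5 now gives the required list in time $n^{\mathcal O(\log k)}$.

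If there are no special terminals, we instead run the procedure for each of the polynomially many sorted vectors $y\in\Lambda^R$. □

It remains to assemble the records for the whole mask.

*Proof of Theorem 2.* Put $m=p(p+2)(p+3)$ and $q=2(m+2p+1)$. There are $n^{\mathcal O(1)}$ pieces with at most $q$ neighbors, since each piece $K$ is a component of $G-N(K)$. We compute their records in order of increasing size. The components of $G$ are among them, so this solves the instance.

Let $K$ be such a piece. Apply (T2) to $N(K)$, intersect the resulting separator with $K$, and add an arbitrary vertex of $K$. This gives a nonempty set $Z\subseteq K$ of size at most $p+2$. Every connected subset of $K-Z$ has at most $q/2+p+1$ neighbors in $N(K)$.

Form a set $X$ by adding the following rows to $N(K)$:

- the rows in $Z$;
- for each column $c\in Z$, the set $X_c$ and the terminals of all petals of $(c,X_c)$ that meet $Z$.

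At most $m$ rows are added. Every path between two columns of $Z$ meets $X$. Hence each component $K'$ of $K-X$ contains at most one vertex of $Z$.

If $K'$ avoids $Z$, then it is a smaller piece with at most $q/2+p+1+m\le q$ neighbors, and its record is known. Otherwise it contains one column $c\in Z$. Each component of $K'-c-N(c)$ avoids $Z$ and lies in one petal of $(c,X_c)$. It is therefore a smaller piece with at most $q/2+p+1+m+p=q$ neighbors, and Lemma 6 gives the record of $K'$.

The record of $K$ is obtained by summing the records of the components of $K-X$ and minimizing over the colorings of $X\setminus N(K)$. The total time is $n^{\mathcal O(\log k)}$.

If $\mathsf{Spokes}_t$ is excluded, then either $k<h$, or $G$ is reduced and there are no special terminals. In both cases the time is polynomial. □

## 5. Turning the Obstructions into Lower Bounds

We now show that each hard obstruction causes intractability on its own.

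**Theorem 7.** *For each of the six families of hard obstructions,* REAL-VALUED MCME *is NP-hard on the row minors of its members.*

We first note that columns can express soft versions of the pairwise constraints used in constrained clustering (Wagstaff et al., 2001).

A *cannot-link* between rows $u$ and $v$ is a column with just the two entries $0$ and $2b$. It imposes a penalty of $2b^2$ if $u$ and $v$ share a cluster, and it corresponds to a thin edge.

A *must-link* with penalty $b\ge1$ corresponds to a thick edge. It is a column in which $u$ has value $-(b-\frac12)$, $v$ has value $0$, and $k-1$ new rows have the values $i(b+\frac12)$ for $i\in[k-1]$. Two of these $k+1$ rows must share a cluster. The minimum cost is therefore $\frac12(b-\frac12)^2$ if $u$ and $v$ are together, and $\frac12(b+\frac12)^2$ otherwise. The difference is $b$. We ignore the new rows and the additive constant from now on.

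The *value* of a row will mean its entry in the hub. Our first reduction also proves Result 3. Like a reduction of Cohen-Addad et al. (2018) for low-dimensional clustering, it starts from PARTIAL VERTEX COVER.

**Theorem 8.** REAL-VALUED MCME *is NP-hard on the row minors of the masks $\mathsf{Triangles}_t$. On masks that exclude all seven masks of order $t$, it is W[1]-hard when parameterized by $k+t$.*

*Proof.* Let $H$ be a graph on $[\nu]$, and let $\tau$ be the minimum number of edges missed by a set of $\kappa$ vertices. Deciding whether $\tau$ is at most a given bound is NP-hard, and W[1]-hard in $\kappa$ (Guo et al., 2007).

Set $k=\kappa+1$ and create a row $x$ with no hub entry. For each edge $ij$, create two *edge rows* with values $10i$ and $10j$, joined by a cannot-link with penalty $2$. Join each edge row $u$, of value $a_u$, to $x$ by a must-link with penalty $a_u^2$. Let $C=\sum_ua_u^2$. Finally, create $M=(\sum_ua_u)^2+1$ rows of value $0$, each joined to $x$ by a must-link with penalty $C+2|E(H)|+1$. The mask is a subgraph of some $\mathsf{Triangles}_t$.

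Given an optimal set $O$ of $\kappa$ vertices, use a center at $10i$ for each $i\in O$ and assign to it the rows of that value. Put all other rows with $x$, at center $0$. The cost is $C+2\tau$.

Conversely, in an optimal clustering all rows of value $0$ are with $x$. Moving the center of this cluster to $0$ adds at most $(\sum_ua_u)^2/M<1$ to the cost. Afterwards, each edge row $u$ pays at least $a_u^2$, either as a distance or as a penalty. Let $O$ be the set of vertices $i$ such that some other center is at distance less than $5$ from $10i$. Then $|O|\le\kappa$. For every edge missed by $O$, either both rows are with $x$ and pay an additional $2$, or one of them pays at least an additional $25$. The optimum therefore lies in $(C+2\tau-1,\,C+2\tau]$, which proves correctness.

Deleting the hub and $x$ leaves components with at most $2k+3$ vertices. Hence, in every row minor, components of this size can be obtained by deleting at most two vertices, at most one of which is a column. After such a deletion, each of the seven masks of order $t$ retains a component with at least $t-1$ vertices. So all seven are excluded for $t=2k+5$. □

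The remaining three cones share one reduction, which rewards clusterings for pulling certain centers away from prescribed locations.

*Proof of Theorem 7.* The family $\mathsf{Triangles}_t$ is covered by Theorem 8. The family $\mathsf{Plane}_t$ represents $k$-means in the plane, which is NP-hard (Mahajan et al., 2012).

Every planar graph is a minor of a grid, so its mask is a row minor of some $\mathsf{Grid}_t$. With a cannot-link for each edge, $k=3$ and $\ell=0$, we obtain planar 3-coloring, which is NP-hard (Garey et al., 1976).

For the other three families, we reduce from finding a largest induced bipartite subgraph of a cubic graph $H$ on $[\nu]$, which is NP-hard (Choi et al., 1989). Its number of vertices $\tau$ equals the maximum total number of sources and sinks in an orientation of $H$. Indeed, the sources and the sinks form two independent sets, and any two disjoint independent sets can be made sources and sinks.

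Let $k=2\nu+3$, and call the $k$ numbers $0,10,\dots,20\nu+20$ *sites*. The sites $20i$ with $i\in[\nu]$ are *vertex sites*. We will create one gadget of rows and links for each edge of $H$.

For an assignment of the gadget rows to sites, let $\Phi$ be the sum of the penalties and of the squared distances from the values to their assigned sites. The *pull* $\mu_s$ on a site $s$ is the sum of $a_v-s$ over the values $a_v$ assigned to it. Let $\Psi=\sum_{i\in[\nu]}\mu_{20i}^2$.

The gadget for an edge $ij$ with $i<j$ will have exactly two assignments that minimize $\Phi$. Their pulls on $(20i,20j)$ will be $(\gamma,-\gamma)$ and $(-\gamma,\gamma)$ for a constant $\gamma>0$, and they will exert no pull on other vertex sites. A minimizer of $\Phi$ then corresponds to an orientation of $H$. The total pull has absolute value $3\gamma$ at sources and sinks, and $\gamma$ at the other vertices. Hence the largest value of $\Psi$ among the minimizers of $\Phi$ is
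$$\Psi^*=\gamma^2(\nu+8\tau).$$

In the gadgets, all cannot-links have a polynomially bounded penalty that exceeds the cost of the intended assignments. Minimizers therefore respect them.

**The gadget for $\mathsf{Matching}_t$.** Take rows of values $20i+2$ and $20j-2$, joined by a must-link with penalty $2(10(j-i)-2)^2-8$. If they are apart, they are best assigned to $20i$ and $20j$, with pulls $2$ and $-2$. If they are together, they are best assigned to their midpoint $10(i+j)$, with pull $0$. The penalty makes these two options equally expensive. Adding unlinked rows of values $20i-1$ and $20j+1$ gives $\gamma=1$.

**The gadget for $\mathsf{Stars}_t$.** Take a row with no hub entry and join it by cannot-links to one leaf for each site. The leaf of site $s$ has value $s$, except that the leaves of $20i$ and $20j$ have value $s+2$. Wherever the central row is assigned, the leaf of that site must leave. For the two exceptional leaves, the best move is to $s+10$, at an additional cost of $60$. For any other leaf, the additional cost is at least $100$. So exactly one exceptional leaf stays, with pull $2$, and the other moves to a site that is not a vertex site. Adding unlinked rows of values $20i-1$ and $20j-1$ gives $\gamma=1$.

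**The gadget for $\mathsf{Path}_t$.** For a vertex site $s$, the *strand* of $s$ is a path of cannot-links on rows with the values
$$6,\ \underbrace{15,25,\dots,s-5},\ s+3,\ s-3,\ \underbrace{s+5,\dots,20\nu+5},\ 20\nu+14,$$
where the two marked runs increase in steps of $10$. The gadget consists of the strands of $20i$ and $20j$, with one more cannot-link between their last rows.

Every row $v$ lies in a gap between consecutive sites, and neighbors on a strand lie in adjacent gaps. Let $m_v$ be the midpoint of the gap of $v$. The values are chosen so that $a_v-m_v$ is the number of strand neighbors of $v$ in the gap to its right, minus the number in the gap to its left.

Write the site assigned to $v$ as $m_v+5\sigma_v$, where $\sigma_v$ is an odd integer. Expanding the squares shows that, up to a constant, the cost of the gadget is
$$25\sum_v\sigma_v^2+10\sum_{uv}(\sigma_v-\sigma_u).$$
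The second sum ranges over the strand edges, with $u$ in the left gap. The cannot-link on such an edge says that $\sigma_v-\sigma_u\ne-2$.

If $|\sigma_u|=|\sigma_v|=1$, the edge contributes a nonnegative amount, which is zero exactly when $\sigma_u=\sigma_v$. Any other edge contributes at least $-20\max(|\sigma_u|,|\sigma_v|)$, and we charge this to an end attaining the maximum. Each row is charged at most twice, and $25\sigma^2-40|\sigma|>25$ for $|\sigma|\ge3$. So the minimizers have $\sigma$ constantly $1$ or constantly $-1$ on each strand. The last cannot-link forces opposite signs on the two strands.

On every vertex site, the pulls of the rows in the marked runs cancel between the two strands. The first and last rows do not reach a vertex site. The rows $s\pm3$ of a strand with sign $\sigma$ exert pull $-3\sigma$ on $s$ and none on other vertex sites. This gives $\gamma=3$.

**Fixing the centers.** Choose a polynomially bounded integer $Q$ that exceeds the number of gadget rows, as well as $\Phi$ and $\sum_s\mu_s^2$ for every assignment. Put $M=3Q^2$. Add $M$ unlinked rows at every vertex site and $M^2$ at every other site. The resulting mask is a subgraph of a member of the intended family.

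The optimal cost is at most $Q$. In an optimal clustering, each site therefore has a center within distance $\sqrt{Q/M}<1$. There are $k$ sites and $k$ centers, so each site has its own cluster, which contains the rows just added there.

A clustering of this form is given by an assignment of the gadget rows to sites. If the cluster of $s$ has $n_s$ hub entries, its total cost is exactly
$$\Phi-\sum_s\mu_s^2/n_s.$$
We have $M\le n_s\le M+Q$ at vertex sites and $n_s\ge M^2$ elsewhere. Thus $M$ times the cost differs from $M\Phi-\Psi$ by at most $Q^2/M=1/3$.

Since $\Phi$ is an integer and $0\le\Psi<M$, the minimum of $M\Phi-\Psi$ is $M\Phi_{\min}-\Psi^*$. The value $\Phi_{\min}$ is known from the gadgets. Hence $\tau\ge\tau_0$ holds exactly when the optimal cost is at most
$$\Phi_{\min}-\frac{\gamma^2(\nu+8\tau_0)-1/2}{M}.\qquad\square$$

We can now state Results 2 and 1 formally.

**Theorem 9.** *Let $\mathcal C$ be a class of masks closed under row minors. If $\mathcal C$ contains one of the six families of hard obstructions entirely, then* REAL-VALUED MCME *is NP-hard on $\mathcal C$. Otherwise it can be solved on $\mathcal C$ in time $n^{\mathcal O(\log k)}$, and in polynomial time if $\mathcal C$ also omits some $\mathsf{Spokes}_t$.*

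*Proof.* The first case is Theorem 7. In the second, a class that omits one member of a family omits all later members. So there is a common order $t$ to which Theorem 2 applies. □

**Theorem 10.** *Let $\mathcal G$ be a minor-closed class of graphs. On masks whose incidence graph lies in $\mathcal G$,* REAL-VALUED MCME *can be solved in polynomial time if, for some $t$, none of $\mathsf{Plane}_t$, $\mathsf{Path}_t$ and $\mathsf{Matching}_t$ lies in $\mathcal G$. Otherwise it is NP-hard.*

*Proof.* These masks form a class closed under row minors. If no such $t$ exists, the class contains one of the three families entirely. Otherwise, observe that all sufficiently large members of the other four families have $\mathsf{Plane}_t=K_{t,2}$ as an ordinary minor. The class then omits a member of each of the seven families. In both cases the claim follows from Theorem 9. □

## 6. Concluding Remarks

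For minor-closed classes of incidence graphs, Theorem 10 determines exactly when real-valued MCME is polynomial-time solvable, assuming P ≠ NP. For classes closed only under row minors, Theorem 9 does the same for quasi-polynomial time, assuming that NP-hard problems have no such algorithms.

The boundary of polynomial time in this finer setting remains open, and the first case to settle is $\mathsf{Spokes}_t$. It includes one-dimensional $k$-means in which every point has its own reward for joining one distinguished cluster. A superpolynomial lower bound for that problem would show that excluding all seven families is necessary for polynomial time.

Theorem 8 also suggests a second classification problem. Primal treewidth and the local feedback edge number give fixed-parameter algorithms, whereas the order of the excluded obstructions does not, unless FPT = W[1]. It would be interesting to identify the obstructions that separate these two behaviors.

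## References

Bai, T., Fomin, F., and Xu, X. Exact Euclidean $k$-means: Faster in the plane, hard beyond it. arXiv:2612.26377, 2026.

Bellman, R. A note on cluster analysis and dynamic programming. *Math. Biosci.*, 18:311–312, 1973.

Chillara, S., Gajjar, K., and Raja, N. Shortest paths with linear edge weights. Preprint, 2026.

Choi, H.-A., Nakajima, K., and Rim, C. S. Graph bipartization and via minimization. *SIAM J. Discret. Math.*, 2(1):38–47, 1989.

Cohen-Addad, V., de Mesmay, A., Rotenberg, E., and Roytman, A. The bane of low-dimensionality clustering. In *SODA*, pp. 441–456, 2018.

Cygan, M., Fomin, F. V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., and Saurabh, S. *Parameterized Algorithms*. Springer, 2015.

Diestel, R. *Graph Theory*. Springer, 5th edition, 2017.

Edelsbrunner, H., O'Rourke, J., and Seidel, R. Constructing arrangements of lines and hyperplanes with applications. *SIAM J. Comput.*, 15(2):341–363, 1986.

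Ganian, R., Hamm, T., Korchemna, V., Okrasa, K., and Simonov, K. The complexity of $k$-means clustering when little is known. In *ICML*, PMLR 162, 2022.

Garey, M. R., Johnson, D. S., and Stockmeyer, L. Some simplified NP-complete graph problems. *Theor. Comput. Sci.*, 1(3):237–267, 1976.

Guo, J., Niedermeier, R., and Wernicke, S. Parameterized complexity of vertex cover variants. *Theory Comput. Syst.*, 41(3):501–520, 2007.

Gusfield, D. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.

Inaba, M., Katoh, N., and Imai, H. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In *SoCG*, pp. 332–339, 1994.

Mahajan, M., Nimbhorkar, P., and Varadarajan, K. The planar $k$-means problem is NP-hard. *Theor. Comput. Sci.*, 442:13–21, 2012.

Mulmuley, K. Lower bounds in a parallel model without bit operations. *SIAM J. Comput.*, 28(4):1460–1509, 1999.

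Robertson, N. and Seymour, P. D. Graph minors. V. Excluding a planar graph. *J. Comb. Theory, Ser. B*, 41(1):92–114, 1986.

Soheil, F., Simonov, K., and Friedrich, T. Binary $k$-center with missing entries: Structure leads to tractability. arXiv:2503.01445, 2025.

Wagstaff, K., Cardie, C., Rogers, S., and Schrödl, S. Constrained $k$-means clustering with background knowledge. In *ICML*, pp. 577–584, 2001.
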